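# Bootstrapping private means on arbitrary sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private percentile bootstrap of Chadha, Duchi and Kuditipudi accepts confidence sets of any shape, provided that a "little" bootstrap on $m$ observations estimates the probability of each candidate set. We determine when this is possible for arbitrary Borel sets, for the Gaussian mechanism for a bounded mean in effective dimension $D\le m^{1-\eta}$. The little bootstrap is consistent on every set if and only if the inner product of two standardized observations has fourth moment $o(m^2)$. A corrected little bootstrap needs no such condition. Its error on every set is $O(\sqrt{D/m})$, which is minimax optimal. Both results hold far beyond the range in which the estimator is approximately normal.

## 1 Introduction

In many dimensions a confidence set has a shape as well as a size. A histogram may call for an $\ell_1$ ball, and a matrix for a constraint on the spectrum of its error. Resampling algorithms treat all shapes alike, but their theory proceeds one geometric class at a time. We show that the noise in a private estimator makes the geometry irrelevant.

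Let $X_1,\dots,X_n$ be i.i.d. with mean $\theta\in\mathbb R^d$, let $\tilde\theta$ be a private estimator, and define
$$U=\sqrt n(\tilde\theta-\theta),\qquad p(A)=\mathbb P(U\in A).$$
Given sets $I_1\subset\dots\subset I_T$, the algorithm BLBquant of Chadha, Duchi and Kuditipudi [3] estimates each $p(I_t)$ on disjoint subsamples of size $m$. It then privately selects the first set whose median estimate reaches $1-\alpha$.

Their analysis assumes that, for *any* collection of sets, each estimate is accurate with probability $3/4$. They verify this for intervals and balls in fixed dimension. We ask whether the assumption is true in the generality in which it is stated. That is, for an estimate $\hat p$ built from $m$ observations, how small can
$$\mathsf{err}(\hat p)=\sup_{A\text{ Borel}}\ \mathbb E\,|\hat p(A)-p(A)| \tag{1}$$
be, and in what dimension?

The position of the supremum matters. Inside the expectation it would give the total variation distance, in which even a centered Gaussian law takes order $d^2$ observations to learn [7]. The algorithm needs only (1), because a median over $O(\log T)$ subsamples extends accuracy from one set to $T$ sets.

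The privacy noise matters too. Without it, for Bernoulli data with irrational mean, $U$ and its bootstrap version live on disjoint countable sets, and the error (1) of the bootstrap equals one.

We answer the question for the Gaussian mechanism. Our bounds involve an effective dimension $D$, of order $d$ for well-conditioned data, and hold whenever $D\le m^{1-\eta}$ for a fixed $\eta>0$. There are three contributions.

1. We give a corrected little bootstrap with error $O(\sqrt{D/m})$ (Theorem 1). It yields private confidence sets of arbitrary shape (Corollary 1).
2. We characterize the distributions for which the usual little bootstrap is consistent (Theorem 2). For data with bounded kurtosis it attains the same rate, while for large histograms its error tends to one. The case $m=n$ is Efron's bootstrap.
3. We show that no estimator improves on the rate $\sqrt{D/m}$ (Proposition 1).

### 1.1 Related work

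The little bootstrap is due to Kleiner et al. [11]. Other private resampling methods include those of Wang et al. [18], Dette and Graw [6], Shoham et al. [16] and Pandey et al. [15]. To our knowledge, none has guarantees for arbitrary sets in growing dimension.

Without privacy, high-dimensional bootstrap bounds cover rectangles and related sets [4, 5] and Euclidean balls [9, 19]. Fang and Koike [9] reach $d=o(n)$ for centered balls and sub-Gaussian data. For convex sets, Ling [12] and Zhilova [20] recently removed the factor $d^{1/4}$ from the Berry–Esseen bound. The higher-order couplings of Cattaneo et al. [2] apply to Borel sets, but a coupling compares a set with an enlargement of it. Our bounds involve no enlargement or boundary condition, and they hold in cases where $U$ is nearly singular with respect to its Gaussian approximation.

Several ingredients have precedents. Matching third moments with bootstrap weights is classical [13] and drives the results of Deng and Zhang [5]. Closest to our correction is Zhilova's comparison [19] of a sum with a moment-matched sum that has a Gaussian component. Her component sits inside each summand, and exists to high order only under conditions on the distribution. Ours is shared, and individual summands may subtract from it.

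That Gaussian noise of $\sqrt{\log n}$ steps hides lattice structure is familiar from lattice cryptography [14]; see [1] for limit theorems for smoothed sums. Lemma 1 is a dimension-free statement of this kind for arbitrary summands. The necessity half of Theorem 2 uses the diagram formula for Appell polynomials [10].

## 2 Preliminaries and notation

Let $P$ be supported in the ball $\{\|x\|\le b\}\subset\mathbb R^d$, with mean $\theta$ and covariance $\Sigma$. The Gaussian mechanism releases
$$\tilde\theta=\bar X_n+\mathsf N(0,\tau^2I/n^2).$$
For $\varepsilon<1$ and $\tau^2=8b^2\varepsilon^{-2}\log(1.25/\delta)$ it is $(\varepsilon,\delta)$-differentially private [8]. With $\Gamma=\tau^2I/n$, the covariance of $U$ is $V=\Sigma+\Gamma$.

Given a subsample $X_1,\dots,X_m$, the little bootstrap draws $X_1^*,\dots,X_n^*$ from it with replacement and forms
$$U^*=\frac1{\sqrt n}\sum_{j=1}^n(X_j^*-\bar X_m)+\mathsf N(0,\Gamma),\qquad \hat p^{\,\rm blb}(A)=\mathbb P(U^*\in A\mid X_{1:m}).$$

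Let $Z=V^{-1/2}(X-\theta)$ be a standardized observation and $Z'$ an independent copy. Two quantities govern our results:
$$D=\max\{1,\operatorname{ess\,sup}\|Z\|^2\},\qquad \kappa^2=\mathbb E\langle Z,Z'\rangle^4 .$$
If $\Sigma\succeq cb^2I/d$, then $D\le4d/c$. For every $P$, we have $D\le\max\{1,4nb^2/\tau^2\}$.

We fix $\eta\in(0,1)$ throughout, and let $C_0$ be a sufficiently large constant depending only on $\eta$.

**Assumption 1.** We have $m\le n$, $\max\{n,d\}\le m^{1/\eta}$, $D\le m^{1-\eta}$, and $\tau^2\ge C_0b^2\log n$.

The last condition holds for large $n$ when $\varepsilon$ is fixed and $\delta=n^{-\omega(1)}$. It also holds when $\delta\le1/n$ and $\varepsilon\le\sqrt{8/C_0}$.

**Example 1** (Histograms). Let $X=e_J$ with $J$ uniform on $\{1,\dots,d\}$, where $3\le d\le n/\tau^2$. Then
$$\langle Z,Z'\rangle=\frac{1\{J=J'\}-1/d}{1/d+\tau^2/n}.$$
Hence $D\asymp d$, $\kappa\asymp d^{3/2}$ and $\mathbb E\langle Z,Z'\rangle^3\asymp d^2$. ◇

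**Notation.** Constants $c,C$ depend only on $\eta$ and may change between uses. For tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm. For a symmetric matrix, $M_+$ is its positive part. We write $\phi$ for the standard normal density and $\gamma_k$ for its $k$th moment. The Hermite polynomials $H_k$ are defined by $e^{tx-t^2/2}=\sum_kH_k(x)t^k/k!$. We set $K=\lceil2+2/\eta\rceil$.

## 3 Private confidence sets

### 3.1 A corrected little bootstrap

We first explain what needs correcting. Averaged over the data, a bootstrap draw is a mixture over a random covariance matrix. This mixing adds about $3\,\mathbb E[Z^{\otimes4}]/m$ to its standardized fourth cumulant.

Other i.i.d. centered weights $w$ cannot remove the excess. To imitate $U$ they would need $m\mathbb Ew^2=1$, $m\mathbb Ew^3=n^{-1/2}$ and $m\mathbb Ew^4=1/n$. The first two conditions force $m\mathbb Ew^4\ge1/n+1/m$.

We therefore let one part of the subsample set the covariance, through a Gaussian. A smaller part receives large non-Gaussian weights, and we subtract the covariance they generate from that Gaussian. These weights then act only on higher cumulants, and can do so with either sign.

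Let $\rho\le1/8$ be a small constant depending on $\eta$, and take $m\ge1/\rho$. Set $\ell=\lfloor\rho m\rfloor$, $q=\lfloor m/3\rfloor$ and
$$\chi_k=2^{k/2}\Big[(\ell/n)^{k/2-1}-\gamma_k(\ell/q)^{k/2-1}\Big],\qquad3\le k<K.$$
Let $\psi_k$ be the function that vanishes outside $[-1,1]$, is a polynomial of degree less than $K$ there, and satisfies $\int\psi_kH_j\phi=1\{j=k\}$ for $0\le j<K$.

Since $|\chi_k|=O(\sqrt\rho)$ for fixed $K$, we can choose $\rho$ so that $|\sum_k\chi_k\psi_k|\le1$. Then $(1+\sum_k\chi_k\psi_k)\phi$ is a density bounded by $2\phi$. A variable $\zeta$ with this density satisfies
$$\mathbb EH_1(\zeta)=\mathbb EH_2(\zeta)=0,\qquad\mathbb EH_k(\zeta)=\chi_k\quad(3\le k<K). \tag{2}$$

> **Algorithm 1: Corrected little bootstrap**
>
> **Input:** subsample $X_{1:m}$, target size $n$, noise covariance $\Gamma$.
>
> 1. Fix disjoint index sets $S_0,S_1,S_2$ of sizes $\ell,q,q$.
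> 2. Let $\hat\theta$ be the mean over $S_2$, and set $Y_i=X_i-\hat\theta$.
> 3. Set $\hat\Sigma_j=|S_j|^{-1}\sum_{i\in S_j}Y_iY_i^\top$ for $j=0,1$.
> 4. Draw i.i.d. copies $\zeta_i$ of $\zeta$ and return
> $$U^\circ=\frac1{\sqrt{2\ell}}\sum_{i\in S_0}\zeta_iY_i+\mathsf N\Big(0,\big(\Gamma+\hat\Sigma_1-\tfrac12\hat\Sigma_0\big)_+\Big).$$

Write $\hat p^{\,\rm cor}(A)=\mathbb P(U^\circ\in A\mid X_{1:m})$. The algorithm does not depend on $A$, and a Monte Carlo evaluation needs only membership queries.

**Theorem 1.** *Under Assumption 1,*
$$\mathsf{err}(\hat p^{\,\rm cor})\le C\sqrt{D/m}.$$

We defer the proof to Appendix C. It rests on the fact that the privacy noise, even when negligible next to the sampling error, makes the law of $U$ as smooth as a Gaussian with covariance $V$ (Appendix A). This lets us compare laws in total variation through their moment tensors (Appendix B).

### 3.2 A private percentile method

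Let $\emptyset=I_0\subset I_1\subset\dots\subset I_T=\mathbb R^d$ be fixed Borel sets. For a large numerical constant $C_1$, split the data into $s=\lceil C_1\varepsilon^{-1}\log(nT)\rceil$ subsamples of size $m=\lfloor n/s\rfloor$. On each subsample, estimate every $p(I_t)$ from $m$ draws of Algorithm 1.

We aggregate with the median-above-threshold algorithm of [3, Section 3.1]. Draw independent $\xi_0\sim\mathsf{Lap}(s/2,2/\varepsilon)$ and $\xi_t\sim\mathsf{Lap}(0,4/\varepsilon)$. Let $\hat t$ be the first $t$ for which the $\lfloor\xi_0+\xi_t\rfloor$th smallest estimate of $p(I_t)$ is at least $1-\alpha$. Ranks below or above the available range give $-\infty$ or $+\infty$, and $\hat t=T$ if no index qualifies. It is proved in [3] that this selection is $\varepsilon$-differentially private whenever one observation affects at most one estimate for each $t$.

**Corollary 1.** *The set $C_\alpha=\tilde\theta-n^{-1/2}I_{\hat t}$ is $(2\varepsilon,\delta)$-differentially private. Under Assumption 1,*
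$$-C\sqrt{D/m}\ \le\ \mathbb P(\theta\in C_\alpha)-(1-\alpha)\ \le\ C\sqrt{D/m}+\max_tp(I_t\setminus I_{t-1}).$$

*Proof.* Privacy follows by composition. Let $\omega=C\sqrt{D/m}$. By Theorem 1 and Markov's inequality, each estimate, including its Monte Carlo error, is within $\omega$ of $p(I_t)$ with probability at least $3/4$.

Hoeffding's inequality and the Laplace tails show that, with probability at least $1-1/n$, the following holds for every $t$: fewer than $3s/8$ estimates are inaccurate, and the noisy rank lies in $[3s/8,5s/8]$. Every selected order statistic is then within $\omega$ of $p(I_t)$.

Let $t_\pm$ be the first index with $p(I_t)\ge1-\alpha\pm\omega$, or $T$ if there is none. On the event above, $t_-\le\hat t\le t_+$. These indices are deterministic, so
$$p(I_{t_-})-1/n\le\mathbb P(U\in I_{\hat t})\le p(I_{t_+})+1/n.\qquad\square$$

Under strong privacy, no condition on $P$ remains beyond boundedness. Suppose $\varepsilon=n^{-\gamma}$ with $0<\gamma<1/2$, $\delta\le1/n$, and $d,T$ are polynomial in $n$. The universal bound on $D$ gives $D/m=O(\varepsilon)$, so Assumption 1 holds for a suitable $\eta$ and large $n$. The coverage is then at least $1-\alpha-O(\sqrt\varepsilon)$ for every distribution on the ball and every nested family, even when $d>n$.

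## 4 Validity and rates

### 4.1 The uncorrected little bootstrap

The next result shows exactly when the correction is needed. Its lower bound holds for each individual $P$.

**Theorem 2.** *Under Assumption 1,*
$$\frac{\kappa^2}{\kappa^2+Cm^2}-C\sqrt{\frac Dm}\ \le\ \mathsf{err}(\hat p^{\,\rm blb})\ \le\ C\Big(\frac\kappa m+\sqrt{\frac Dm}\Big).$$
*In particular, along any sequence of problems with $m\to\infty$, the error tends to zero if and only if $\kappa=o(m)$. It tends to one if $\kappa/m\to\infty$.*

See Appendix D for the proof. The same argument shows that
$$d_{\rm TV}\big(U,\mathsf N(0,V)\big)\ge\frac{\mathbb E\langle Z,Z'\rangle^3}{\mathbb E\langle Z,Z'\rangle^3+Cn}. \tag{3}$$
Thus the third moment of $\langle Z,Z'\rangle$ obstructs normal approximation, and the fourth obstructs the bootstrap.

**Example 2** (Bounded kurtosis). Suppose $\mathbb E\langle u,X-\theta\rangle^4\le L(u^\top\Sigma u)^2$ for all $u$. Conditioning on $Z'$ gives $\kappa^2\le LD^2$. For bounded $L$, the uncorrected little bootstrap therefore has error $O(\sqrt{D/m})$, and the accuracy assumption of [3] holds for all Borel sets. ◇

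**Example 3** (Histograms, Example 1 continued). By (3), normal approximation fails once $d\gg\sqrt n$, even with the true covariance. The little bootstrap is consistent precisely when $d=o(m^{2/3})$.

When $d\gg m^{2/3}$, the proof gives sets $A$ with $p(A)\to0$ and $\hat p^{\,\rm blb}(A)\to1$ in probability. With $I_1=A$, the uncorrected percentile method then has coverage tending to zero. Algorithm 1 remains consistent up to $d=m^{1-\eta}$. ◇

### 4.2 Optimality

The rate in Theorem 1 cannot be improved at any feasible effective dimension.

**Proposition 1.** *Let $m\le n$ and $2\le D_0\le\min\{m,4nb^2/\tau^2\}$. There are a Borel set $A$ and two distributions on the ball, each with $D\le D_0$, such that every estimator $\hat p$ based on $m$ observations has*
$$\mathbb E|\hat p-p(A)|\ge c\sqrt{D_0/m}$$
*under one of them. Here $c$ is a numerical constant.*

*Proof.* Let $h=\frac12\sqrt{D_0/m}$, $\pi_0=1/D_0$ and $\pi_1=(1+h)/D_0$. Under $P_j$, let $X=\pm be_1$ with probability $\pi_j/2$ each, and $X=0$ otherwise. Then $D\le1/\pi_j\le D_0$. Since $\chi^2(P_1\|P_0)\le2h^2/D_0$, Pinsker's inequality gives $d_{\rm TV}(P_0^m,P_1^m)\le1/2$.

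Put $x=1-\cos\sqrt{D_0/n}$, which lies in $[D_0/(3n),D_0/(2n)]$. The first coordinate of $U$ satisfies
$$\mathbb E_j\cos(\sqrt{D_0}\,U_1/b)=(1-\pi_jx)^n\exp\big(-D_0\tau^2/(2nb^2)\big).$$
These two values differ by at least
$$e^{-2}\,n(\pi_1-\pi_0)x\,(1-1/n)^{n-1}\ge e^{-3}h/3.$$
Some Borel set therefore has probabilities differing by at least $e^{-3}h/6$ under the two laws of $U$. Le Cam's two-point inequality completes the proof. $\square$

## 5 Discussion and conclusions

For the Gaussian mechanism, the probability of any event about the estimation error can be estimated at rate $\sqrt{D/m}$. The usual bootstrap can miss this rate through a bias that the single moment $\kappa$ measures, and a change of resampling scheme removes that bias.

Several questions remain. We have not optimized the constants, which deteriorate as $\eta\to0$, and we do not know whether $D=o(m)$ suffices. Proposition 1 concerns the estimation of probabilities, so it leaves room for smaller coverage error through cancellation. Finally, the proofs use the linearity of the mean. An extension to objective perturbation would have to control the nonlinear remainder in total variation.

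## A Smoothing by privacy noise

### A.1 Conventions

We may assume that $m$ exceeds any constant depending on $\eta$, since otherwise the bounds in Theorems 1 and 2 are trivial. We standardize by $x\mapsto V^{-1/2}(x-\theta)$ and keep the names $X,\Sigma,\Gamma$. Then
$$\mathbb EX=0,\qquad\Sigma+\Gamma=I,\qquad\|X\|^2\le D,\qquad\Gamma\succeq I/(2n),$$
where the last inequality follows from $\Sigma\preceq n\Gamma$.

Call $y$ *admissible* if it is a difference of two points in the convex hull of the support of $P$. For admissible $y$, Assumption 1 and the choice of $K$ give
$$\|y\|^2\le4D,\qquad y^\top\Gamma^{-1}y\le\frac{4n}{C_0\log n},\qquad m(D/m)^{K/2}\le D/m. \tag{4}$$
An event is *negligible* if its probability is at most $n^{-2K}$. The vector $W\sim\mathsf N(0,\Gamma/2)$ is independent of all other variables. We use three standard facts.

**Tensor moments.** Suppose $\|Y\|^2\le4D$ and $\mathbb EYY^\top\preceq2I$. Contracting one index of a tensor $T$ with $Y$ and applying Cauchy–Schwarz to the others gives
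$$\mathbb E\langle T,Y^{\otimes k}\rangle^2\le CD^{k-1}\|T\|^2,\qquad\text{and hence}\qquad\|\mathbb EY^{\otimes k}\|\le CD^{(k-1)/2}. \tag{5}$$
For $\|\vartheta\|\le1$ and $k\ge2$, the binomial expansion then gives
$$\|\mathbb E(Y-\vartheta)^{\otimes k}-\mathbb EY^{\otimes k}\|\le C\|\vartheta\|D^{k/2-1}. \tag{6}$$

**Gaussian derivatives.** If $|f|\le1$ and $M\succeq\lambda I$, Hermite orthogonality bounds the $k$th derivative of $y\mapsto\mathbb Ef(y+\mathsf N(0,M))$ by $\sqrt{k!}\,\lambda^{-k/2}$. So for any event $E$ and random vector $S$,
$$\big\|\nabla_y^k\,\mathbb E[1_Ef(y+W+S)]\big\|\le Cn^{k/2}\,\mathbb P(E). \tag{7}$$

**Matrix Bernstein inequality** [17]. Let $Q_i$ be independent symmetric matrices with $\|Q_i\|_{\rm op}\le\lambda$ and $\sum_i\mathbb E(Q_i^2)^{1/2}\preceq3I$. Then $\sum_i\mathbb EQ_i^2\preceq3\lambda I$, so
$$\mathbb P\Big(\big\|\textstyle\sum_i(Q_i-\mathbb EQ_i)\big\|_{\rm op}\ge\frac1{12}\Big)\le2de^{-c/\lambda}. \tag{8}$$
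This event is negligible when $\lambda\le CD/m$. It is also negligible when $\lambda\le C/(C_0\log n)$ and $C_0$ is large.

### A.2 A dimension-free gradient bound

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ and $G\sim\mathsf N(0,\Gamma_0)$ be independent, and let $S=\sum_i\operatorname{Cov}(\xi_i)$. Suppose that, for an integer $J\ge1$ and independent copies $\xi_i'$,*
$$\|\Gamma_0^{-1/2}(\xi_i-\xi_i')\|^2\le\frac1{50J}\quad\text{almost surely}.$$
*Let $f$ be a Borel map into the unit ball of a Euclidean space. Then $g(y)=\mathbb Ef(y+G+\sum_i\xi_i)$ satisfies*
$$\|\nabla g(y)(\Gamma_0+S)^{1/2}\|^2\le19+2\cdot49^{1-J}\operatorname{tr}(\Gamma_0^{-1}S).$$

*Proof.* We may take $\Gamma_0=I$ and $y=0$. Since $\partial_jg(0)=\mathbb E[G_jf(G+\sum_i\xi_i)]$, Bessel's inequality gives $\|\nabla g(0)\|^2\le1$. It remains to bound $\|\nabla g(0)S^{1/2}\|^2$.

*Step 1: a derivative is controlled by a difference.* Let $a^2=1/(50J)$. Take vectors $\|x\|,\|z\|\le a$ and a Borel map $h$ into the unit ball. Put
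$$\varphi(t)=\mathbb Eh(z+tx+G),\qquad\nu^2=\mathbb E\|h(G+x)-h(G)\|^2.$$
We claim that
$$\|\varphi'(0)\|\le3\nu+7^{1-J}\|x\|. \tag{9}$$

Let $\Delta$ be the unit forward difference. With $u=z+tx$, a Gaussian change of measure gives
$$\Delta\varphi(t)=\mathbb E\big[(h(G+x)-h(G))\exp(u^\top G-u^\top u/2)\big].$$
The right side is entire in $t$. By Cauchy–Schwarz, its norm is at most $\nu\exp(a^2(1+|t|)^2/2)$. In particular, $\|\Delta\varphi(0)\|\le2\nu$.

For $1\le j\le J$ and $t\in[0,j]$, Cauchy's estimate on a circle of radius $8j$ gives
$$\|(\Delta\varphi)^{(j)}(t)\|\le\nu\,j!\,(8j)^{-j}e^{50a^2j^2}\le2^{-j}\nu.$$
The difference $\Delta^{j+1}\varphi(0)$ is an average of these derivatives, so it obeys the same bound.

Differentiating Newton's interpolation formula with nodes $0,\dots,J-1$ at zero yields
$$\Big\|\varphi'(0)-\sum_{j=1}^{J-1}\frac{(-1)^{j-1}}j\Delta^j\varphi(0)\Big\|\le\sup_{t\in\mathbb R}\|\varphi^{(J)}(t)\|\le\|x\|^J\sqrt{J!}\le\|x\|(a\sqrt J)^{J-1}.$$
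Since $a\sqrt J<1/7$, this proves (9).

*Step 2: summing over $i$.* Let $h_i(u)=\mathbb Ef(u+\sum_{l\ne i}\xi_l)$, and let $\xi,\xi',\xi''$ be independent copies of $\xi_i$. Apply (9) with $h=h_i(\xi'+\cdot)$, $x=\xi-\xi'$ and $z=\xi''-\xi'$.

The right side of (9) does not involve $\xi''$, and the average of $\varphi'(0)$ over $\xi''$ is $\nabla g(0)(\xi-\xi')$. Squaring and averaging over $\xi,\xi'$ gives
$$\|\nabla g(0)\operatorname{Cov}(\xi_i)^{1/2}\|^2\le18\,\mathbb E\operatorname{Var}\big(h_i(\xi_i+G)\mid G\big)+2\cdot49^{1-J}\operatorname{tr}\operatorname{Cov}(\xi_i),$$
where variances are summed over coordinates.

Given $G$, the centered variables $h_i(\xi_i+G)$ are projections of $f(G+\sum_l\xi_l)$ onto mutually orthogonal subspaces. Their variances therefore sum to at most one, and the lemma follows. $\square$

Call a random vector $S$ *smooth* if $\sup_y\|\nabla^k_y\mathbb Ef(y+S)\|\le C$ for all Borel $|f|\le1$ and all $k\le3K$. Adding an independent vector preserves smoothness.

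**Lemma 2.** *Let $B_i$ be independent Bernoulli$(t)$ variables with $t\ge1/2$. The vector $W+\sum_iB_i\xi_i$ is smooth, also after deleting one term, for each of the following independent families.*

*(a) The $\xi_i$ are $n$ copies of $(X'-\mathbb EX')/\sqrt n$, where $X'$ takes values in the support of $P$ and $\Gamma+\operatorname{Cov}(X')\succeq I/4$.*

*(b) The family consists of $L$ copies of $(N-\frac n{mL})y_j/\sqrt n$ for each $j\le m$. Here $L$ is sufficiently large, $N$ is Bernoulli$(\frac n{mL})$, and the $y_j$ are fixed admissible vectors with $\Gamma+\frac1m\sum_jy_jy_j^\top\succeq I/4$.*

*For $y_j$ as in (b) and independent $N_j\sim\mathsf{Poi}(n/m)$, the vector $W+\sum_j(N_j-n/m)y_j/\sqrt n$ is also smooth.*

*Proof.* Write $W$ as a sum of $3K$ independent vectors with covariance $\Gamma_0=\Gamma/(6K)$. Divide the summands evenly into $3K$ groups, separately for each $j$ in case (b). The covariance $S$ of each group then satisfies $\Gamma_0+S\succeq cI$.

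The difference of two values of a summand is an admissible vector divided by $\sqrt n$. By (4), for $C_0$ large, Lemma 1 applies with $J=\lceil\log n\rceil$, and $\operatorname{tr}(\Gamma_0^{-1}S)\le n$.

Convolving with one group and its share of $W$, and then differentiating, thus multiplies the supremum norm of a tensor-valued function by at most $C$. Differentiation commutes with convolution, so using $k$ groups bounds the $k$th derivative.

For the last claim, take $t=1$ and let $L\to\infty$ in (b). The binomial counts converge to Poisson counts in total variation, and (7) passes the bounds to the limit. $\square$

## B Comparing resampling schemes

We need a common description of sums whose terms may subtract Gaussian variance. A *summand* is a triple $\sigma=(w,v,Y)$. Here $w$ is a real random variable, $v$ is a real constant, and $Y$ is a random vector independent of $w$, with $\mathbb E[wY]=0$.

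Define numbers $a_k$ by $\mathbb Ee^{zw+z^2v/2}=\sum_ka_kz^k/k!$, and put
$$\mu_k(\sigma)=a_k\,\mathbb EY^{\otimes k},\qquad e(\sigma)=\sum_{k=2}^{K-1}\|\mu_k(\sigma)\|,\qquad r(\sigma)=\mathbb E\big[(|w|+|v|^{1/2})^K\|Y\|^K\big].$$
We require $|v|\|Y\|^2\le1$ and $r(\sigma)\le1$, which hold for every summand below when $m$ is large. By Hölder's inequality, $e(\sigma)\le C$.

An *array* $\mathcal A$ is a finite family of independent summands, and $\mu_k(\mathcal A)=\sum_{\sigma\in\mathcal A}\mu_k(\sigma)$. Its *output* is
$$U_{\mathcal A}=W+\sum_iw_iY_i+\mathsf N(0,R_+),\qquad R=\Gamma/2+\sum_iv_iY_iY_i^\top.$$
For a Borel function $|f|\le1$, write $g_{\mathcal A}(y)=\mathbb Ef(y+U_{\mathcal A})$.

Let $\Lambda\succeq0$ be a fixed matrix and $\beta\le n^{-2K}$. The array is *$(\Lambda,\beta)$-regular* if the event $E=\{R\succeq\Lambda\}$ has probability at least $1-\beta$ and, for every such $f$, the function
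$$h(y)=\mathbb E\Big[1_E\,f\Big(y+W+\sum_iw_iY_i+\mathsf N(0,R-\Lambda)\Big)\Big]$$
has derivatives bounded by $C$ up to order $3K$. By (7), the same bounds then hold for $g_{\mathcal A}$. The matrix $\Lambda$ is a reserve of variance from which a new summand may subtract.

**Lemma 3.** *Let $\mathcal A$ be $(\Lambda,\beta)$-regular, and let $\sigma=(w,v,Y)$ be an independent summand with $\Lambda+vYY^\top\succeq0$. For $0\le j\le K$,*
$$\Big\|\nabla^jg_{\mathcal A\cup\{\sigma\}}(0)-\nabla^jg_{\mathcal A}(0)-\sum_{k=2}^{K-1}\frac1{k!}\nabla^{j+k}g_{\mathcal A}(0)[\mu_k(\sigma)]\Big\|\le C\big(r(\sigma)+n^K\beta\big),$$
*where brackets denote contraction.*

*Proof.* By (7), restricting all expectations to $E$ changes the left side by at most $Cn^K\beta$. On $E$, no positive part is active. Condition on $(w,Y)$ and set
$$\varphi(z)=\mathbb E\,\nabla^jh\big(zwY+\mathsf N(0,\Lambda+z^2vYY^\top)\big),\qquad0\le z\le1.$$
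The restricted versions of the first two terms are $\mathbb E\varphi(1)$ and $\varphi(0)$.

By the heat equation, differentiating in $z$ inserts the operator $w\partial_Y+zv\partial_Y^2$. Hence $\varphi^{(k)}(z)$ is obtained by inserting $p_k(z,\partial_Y)$, where the polynomial $p_k$ is defined by
$$\partial_z^k\,e^{zwt+z^2vt^2/2}=p_k(z,t)\,e^{zwt+z^2vt^2/2}.$$
Since $\mathbb Ep_k(0,t)=a_kt^k$ and $\mu_1(\sigma)=0$, the averaged Taylor terms of orders $1,\dots,K-1$ give the sum in the lemma.

The polynomial $p_K$ is a fixed linear combination of the terms $(wt+zvt^2)^{K-2l}(vt^2)^l$, so it has degree at most $2K$. Regularity and $|v|\|Y\|^2\le1$ give
$$\|\varphi^{(K)}(z)\|\le C(|w|+|v|^{1/2})^K\|Y\|^K,$$
which bounds the Taylor remainder. $\square$

The *$t$-thinning* of an array multiplies each $Y_i$ by an independent Bernoulli$(t)$ variable. For arrays $\mathcal A$ and $\mathcal B$, let $\mathcal H_t$ be the independent union of the $(1-t)$-thinning of $\mathcal A$ and the $t$-thinning of $\mathcal B$. A *hybrid* is an array $\mathcal H_t^{-\sigma}$ obtained from $\mathcal H_t$ by deleting one summand.

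**Lemma 4.** *Suppose every hybrid is $(\Lambda,\beta)$-regular and every summand satisfies $\Lambda+vYY^\top\succeq0$. Then*
$$d_{\rm TV}(U_{\mathcal A},U_{\mathcal B})\le C\sum_{k=2}^{K-1}\|\mu_k(\mathcal A)-\mu_k(\mathcal B)\|+C\sum_{\sigma\in\mathcal A\cup\mathcal B}\big(e(\sigma)^2+r(\sigma)+n^K\beta\big).$$

*Proof.* The quantity $F(t)=g_{\mathcal H_t}(0)$ is multilinear in the retention probabilities. Therefore
$$F'(t)=\sum_\sigma\pm\big(g_{\mathcal H_t^{-\sigma}\cup\{\sigma\}}(0)-g_{\mathcal H_t^{-\sigma}}(0)\big),$$
with a plus sign for $\sigma\in\mathcal B$ and a minus sign for $\sigma\in\mathcal A$. By Lemma 3 with $j=0$, each difference is within $C(r(\sigma)+n^K\beta)$ of
$$\sum_{k=2}^{K-1}\frac1{k!}\big\langle\nabla^kg_{\mathcal H_t^{-\sigma}}(0),\mu_k(\sigma)\big\rangle.$$

Next apply Lemma 3 with $j=k$ to the thinned summand. This gives
$$\|\nabla^kg_{\mathcal H_t}(0)-\nabla^kg_{\mathcal H_t^{-\sigma}}(0)\|\le C\big(e(\sigma)+r(\sigma)+n^K\beta\big),$$
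and in particular $\|\nabla^kg_{\mathcal H_t}(0)\|\le C$. Up to the second sum in the lemma, $F'(t)$ thus equals
$$\sum_{k=2}^{K-1}\frac1{k!}\big\langle\nabla^kg_{\mathcal H_t}(0),\mu_k(\mathcal B)-\mu_k(\mathcal A)\big\rangle.$$
Integrate over $t$ and take the supremum over $f$. $\square$

Say that an array has *scale* $N\in\{m,n\}$ if it has at most $N$ summands, each with $Y$ admissible, $\mathbb EYY^\top\preceq2I$ and $\mathbb E(|w|+|v|^{1/2})^K\le CN^{-K/2}$. By (5), such summands have $e(\sigma)\le C\sqrt D/N$ and $r(\sigma)\le C(D/N)^{K/2}$. So (4) gives
$$\sum_\sigma\big(e(\sigma)^2+r(\sigma)+n^K\beta\big)\le CD/m. \tag{10}$$

Lemma 4 will control the bias of a resampling scheme. The next lemma controls its variance.

**Lemma 5.** *Let $\mathcal A$ have scale $m$, with $\mathbb Ew_i=0$ and $\Lambda+v_iY_iY_i^\top\succeq0$. Suppose that for each $i$, outside a negligible event, deleting summand $i$ and conditioning on the other $Y_j$ gives a $(\Lambda,0)$-regular array. Then for every Borel set $A$, the variable $\Psi=\mathbb P(U_{\mathcal A}\in A\mid Y_1,Y_2,\dots)$ has variance at most $CD/m$.*

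*Proof.* Let $\Psi_i$ be the same probability with summand $i$ deleted. Outside the negligible event, Lemma 3 applied conditionally on all the $Y_j$ gives
$$\Psi-\Psi_i=\sum_{k=2}^{K-1}a_k\langle T_k,Y_i^{\otimes k}\rangle+O\big((D/m)^{K/2}\big).$$
Here $|a_k|\le Cm^{-k/2}$, and the tensors $T_k$ have norm at most $C$ and do not depend on $Y_i$. By (5) and (4),
$$\mathbb E(\Psi-\Psi_i)^2\le C\sum_{k=2}^{K-1}\frac{D^{k-1}}{m^k}+C(D/m)^K+n^{-2K}\le\frac{CD}{m^2}.$$
The Efron–Stein inequality $\operatorname{Var}\Psi\le\sum_i\mathbb E(\Psi-\Psi_i)^2$ finishes the proof. $\square$

## C Proof of Theorem 1

Let $\mathcal T$ consist of $n$ summands $(n^{-1/2},0,X)$. It has scale $n$, its output is distributed as $U$, and $\mu_k(\mathcal T)=n^{1-k/2}\mathbb EX^{\otimes k}$.

Let $\vartheta$ lie in the convex hull of the support, with $\|\vartheta\|\le1$. For $N\in\{m,n\}$, compute $\ell$, $q$ and the law of $\zeta$ with $N$ in place of $m$. Let $\mathcal C_N(\vartheta)$ consist of
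$$\ell\text{ summands }\Big(\frac\zeta{\sqrt{2\ell}},-\frac1{2\ell},X-\vartheta\Big)\quad\text{and}\quad q\text{ summands }\Big(0,\frac1q,X-\vartheta\Big).$$
This array has scale $N$, with $\sum_iv_i=1/2$, $\sum_i|v_i|=3/2$ and $|v_i|\le C/N$. For $2\le k<K$, the Hermite generating function and (2) give
$$\mu_k(\mathcal C_N(\vartheta))=\Big(\frac{\ell\,\mathbb EH_k(\zeta)}{(2\ell)^{k/2}}+\gamma_kq^{1-k/2}\Big)\mathbb E(X-\vartheta)^{\otimes k}=n^{1-k/2}\,\mathbb E(X-\vartheta)^{\otimes k}. \tag{11}$$

The privacy noise may be too small a reserve for $\mathcal C_m(\vartheta)$. We therefore pass through $\mathcal C_n(0)$, which is used only in the proof.

**Step 1: from $\mathcal T$ to $\mathcal C_n(0)$.** Take $\Lambda=\Gamma/4$. By (4), every summand has $\Lambda+vYY^\top\succeq0$ when $C_0$ is large.

Consider a hybrid in which $\mathcal C_n(0)$ is $t$-thinned, and let $M=\Gamma+t\Sigma$. Then $\mathbb ER\succeq M/3$. Apply (8) to $Q_i=v_iM^{-1/2}Y_iY_i^\top M^{-1/2}$, where the $Y_i$ are the thinned vectors. By (4) we may take $\lambda=C/(C_0\log n)$, and $\sum_i\mathbb E(Q_i^2)^{1/2}\preceq\frac32I$. Hence $R\succeq M/4\succeq\Lambda$ outside a negligible event.

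To bound the derivatives of $h$, consider two cases.

- If $t\ge1/2$, then outside that event the Gaussian part of $h$ has covariance $\Gamma/2+R-\Lambda\succeq I/8$. Inequality (7) handles the negligible event.
- If $t\le1/2$, then $W$ plus the thinned terms of $\mathcal T$ is smooth by Lemma 2(a). It is independent of $E$ and of the other terms.

All hybrids are therefore $(\Lambda,n^{-2K})$-regular. Lemma 4, (10) and (11) give
$$d_{\rm TV}(U,U_{\mathcal C_n(0)})\le CD/m.$$

**Step 2: from $\mathcal C_n(0)$ to $\mathcal C_m(\vartheta)$.** Take $\Lambda=I/8$. Every summand has $|v|\|Y\|^2\le CD/m\le1/8$. Every hybrid has $\mathbb ER\succeq\Gamma/2+\Sigma/3\succeq I/3$. By (8), $R\succeq I/4$ outside a negligible event, so the Gaussian derivative bounds give regularity.

By (11) and (6), the moment tensors of the two arrays differ by at most $C\|\vartheta\|(D/n)^{k/2-1}$. Lemma 4 and (10) give
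$$d_{\rm TV}(U_{\mathcal C_n(0)},U_{\mathcal C_m(\vartheta)})\le C(\|\vartheta\|+D/m).$$

**Step 3: conditioning on the subsample.** For $\mathcal C_m(\vartheta)$, with or without one summand deleted, (8) again gives $R\succeq I/4$ outside a negligible event. So Lemma 5 applies with $\Lambda=I/8$.

Condition on $\hat\theta=\vartheta$, which is independent of the observations indexed by $S_0\cup S_1$. Whenever $R\succeq0$, no positive part is active in either coordinate system, and $\hat p^{\,\rm cor}(A)$ equals the variable $\Psi$ of Lemma 5. Steps 1 and 2 bound the bias of $\Psi$, and Lemma 5 bounds its variance. Thus
$$\mathbb E\big[\,|\hat p^{\,\rm cor}(A)-p(A)|\ \big|\ \hat\theta\,\big]\le C\big(\|\hat\theta\|+\sqrt{D/m}\big).$$
This bound is trivial when $\|\hat\theta\|>1$. Since $\mathbb E\|\hat\theta\|^2\le D/q$, the theorem follows. $\square$

## D Proof of Theorem 2

Let $\mathcal P$ consist of $m$ summands $(w_i,0,X_i)$, where $w_i=(N_i-n/m)/\sqrt n$ and $N_i\sim\mathsf{Poi}(n/m)$. This array has scale $m$, and
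$$m\mathbb Ew^2=1,\qquad m\mathbb Ew^3=n^{-1/2},\qquad m\mathbb Ew^4=\frac1n+\frac3m. \tag{12}$$
Write $\bar p(A)=\mathbb P(U_{\mathcal P}\in A\mid X_{1:m})$ and $M_k=\mathbb EX^{\otimes k}$, so that $\|M_k\|^2=\mathbb E\langle X,X'\rangle^k$.

Every array in this section has $v=0$, so we take $\Lambda=0$ and $\beta=0$. Regularity then follows as soon as $W$ plus some of the terms is smooth.

### D.1 Reduction to Poisson weights

Condition on a subsample with
$$\Big\|\frac1m\sum_iX_iX_i^\top-\Sigma\Big\|_{\rm op}\le\frac14,\qquad\|\bar X_m\|\le\frac12.$$
By (8) and Markov's inequality, this fails with probability at most $CD/m$.

The vector $U^*$ is the output of the array $\mathcal T^*$ of $n$ summands $(n^{-1/2},0,X^*-\bar X_m)$, which has scale $n$. Compare it with the array $\mathcal P_L$ of Lemma 2(b), with $y_j=X_j$. In every hybrid, one of the two arrays is retained with probability at least $1/2$, so Lemma 2 gives regularity.

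As $L\to\infty$, the output of $\mathcal P_L$ converges in total variation to $\bar p$. Moreover, for $k\ge2$,
$$\mu_k(\mathcal P_L)\to\frac{n^{1-k/2}}m\sum_jX_j^{\otimes k},\qquad\sum_{\sigma\in\mathcal P_L} e(\sigma)^2\to0,\qquad\limsup_L\sum_{\sigma\in\mathcal P_L} r(\sigma)\le n(D/n)^{K/2}.$$
Lemma 4, with (6) applied to the empirical distribution, gives
$$\sup_A|\hat p^{\,\rm blb}(A)-\bar p(A)|\le C(\|\bar X_m\|+D/m).$$

By (8), $\Gamma+\frac1m\sum_{j\ne i}X_jX_j^\top\succeq I/4$ outside a negligible event. The last claim of Lemma 2 therefore lets us apply Lemma 5, giving $\operatorname{Var}\bar p(A)\le CD/m$. Combining these bounds yields, for every $A$,
$$\mathbb E\big|\hat p^{\,\rm blb}(A)-\mathbb P(U_{\mathcal P}\in A)\big|\le C\sqrt{D/m}.$$
Hence
$$\big|\mathsf{err}(\hat p^{\,\rm blb})-d_{\rm TV}(U,U_{\mathcal P})\big|\le C\sqrt{D/m}. \tag{13}$$

### D.2 The upper bound

We apply Lemma 4 to $\mathcal T$ and $\mathcal P$. Hybrids that retain $\mathcal T$ with probability at least $1/2$ are regular by Lemma 2(a).

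For the other hybrids, condition on the thinned vectors $y_j=B_jX_j$, with $y_j=0$ for a deleted summand. By (8), $\Gamma+\frac1m\sum_jy_jy_j^\top\succeq I/4$ outside a negligible event. The last claim of Lemma 2 and (7) then give regularity.

By (12), the tensors $\mu_2$ and $\mu_3$ of the two arrays agree. For $k\ge4$ we have $\|M_k\|^2\le D^{k-4}\kappa^2$, so
$$\|\mu_k(\mathcal T)-\mu_k(\mathcal P)\|\le Cm^{1-k/2}D^{(k-4)/2}\kappa\le C\kappa/m.$$
Thus $d_{\rm TV}(U,U_{\mathcal P})\le C(\kappa+D)/m$, and (13) gives the upper bound.

### D.3 The lower bound

**Lemma 6.** *Let $S,S'$ be two of the vectors $U$, $U_{\mathcal P}$ and $\mathsf N(0,I)$. Suppose their cumulant tensors agree below order $k\in\{3,4\}$ and differ by $\Delta$ at order $k$. Then*
$$d_{\rm TV}(S,S')\ge\frac{\|\Delta\|^2}{\|\Delta\|^2+C}.$$

*Proof.* We first bound the cumulants of these vectors as operators. Split the indices of a cumulant tensor of order $j\le8$ into two nonempty groups, and regard the tensor as a matrix. We claim that its operator norm is at most $C$.

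For $j=2$ the matrix is $I$. For $j\ge3$ the Gaussian cumulants vanish. For the other two vectors, the moment–cumulant formula writes the tensor as $N^{1-j/2}$, with $N\in\{m,n\}$, times a bounded linear combination of two kinds of terms.

- The first is $M_j$. By Cauchy–Schwarz and (5), its operator norm is at most $CD^{j/2-1}$.
- The others are products of two or more moment tensors of total order $j$. By (5), even their Hilbert–Schmidt norm is at most $CD^{j/2-1}$.

Since $D\le N$, the claim follows.

Let $\mathsf K$ be the cumulant generating function of $S$. Define the Appell polynomials $A_j$ of $S$ by
$$e^{\langle u,x\rangle-\mathsf K(u)}=\sum_j\langle A_j(x),u^{\otimes j}\rangle/j!.$$
Then $\mathbb EA_k(S)=0$. Differentiate the identity
$$\mathbb E\big[e^{\langle u,S\rangle-\mathsf K(u)}e^{\langle u',S\rangle-\mathsf K(u')}\big]=e^{\mathsf K(u+u')-\mathsf K(u)-\mathsf K(u')}$$
$k$ times in each of $u,u'$ at zero. This expresses $\mathbb E[A_k(S)\otimes A_k(S)]$ as a sum of tensor products of cumulants, over the partitions of the $2k$ indices in which every block meets both halves. Operator norms multiply under tensor products, so
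$$\mathbb E\langle T,A_k(S)\rangle^2\le C\|T\|^2 .$$
The same bound holds for $S'$ and its polynomial $A_k'$. Taking $\Delta$ to be the $k$th cumulant of $S'$ minus that of $S$, we have $A_k'=A_k-\Delta$.

Assume $\Delta\ne0$, and let $F=\langle\Delta,A_k\rangle/\|\Delta\|$. This function has mean $0$ under $S$, mean $\|\Delta\|$ under $S'$, and variance at most $C$ under both. Integrate $F-\|\Delta\|/2$ against the difference of the two laws. Cauchy–Schwarz gives
$$\|\Delta\|^2\le\big(2C+\|\Delta\|^2/2\big)\cdot2\,d_{\rm TV}(S,S'),$$
which proves the lemma. $\square$

The vectors $U$ and $\mathsf N(0,I)$ first differ in their third cumulants, by $M_3/\sqrt n$. Lemma 6 therefore gives (3).

By (12), the vectors $U$ and $U_{\mathcal P}$ share their first three cumulants. Their fourth cumulants differ by
$$\Delta=\frac3mM_4-3\Big(\frac1m-\frac1n\Big)\operatorname{Sym}(\Sigma\otimes\Sigma).$$
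Since $\|M_4\|=\kappa$ and $\|\Sigma\|^2\le\operatorname{tr}\Sigma\le D$, we have $\|\Delta\|\ge3(\kappa-D)/m$. The function $x\mapsto x^2/(x^2+C)$ is increasing and Lipschitz on $[0,\infty)$, so Lemma 6 gives
$$d_{\rm TV}(U,U_{\mathcal P})\ge\frac{\kappa^2}{\kappa^2+Cm^2}-\frac{CD}m.$$
Together with (13), this proves the lower bound in Theorem 2. $\square$
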